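# Sharp limits on matrix-exponential bounds for fluid queues with temporary assistance

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study two infinite fluid buffers, each fed by $N$ exponential ON-OFF sources, which divide a fixed output capacity according to a threshold on Buffer 1. Latouche, Nguyen and Palmowski give a piecewise matrix-exponential formula for the stationary distribution of Buffer 1, and exponential bounds for that of Buffer 2. We determine how far matrix-exponential expressions can tighten those bounds, under their assumptions and slightly stronger non-degeneracy conditions on the rates.

We show that the distribution function of Buffer 2 is piecewise smooth with infinitely many breakpoints, so that it has no formula of the kind found for Buffer 1. The smallest uniform gap between matrix-exponential bounds of order $n$ is, up to constants, either $n^{-3/2}$ or $n^{-5/2}$, according to an explicit inequality between the rates. The decay remains polynomial when any fixed number of pieces is allowed. For $N=1$, we find all the breakpoints and all the exponents.

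## 1 Introduction

Fluid queues have been a standard model for multiplexers and processors since the work of Anick *et al.* [2]. Much of their appeal is computational. With one buffer and a finite Markovian environment, the stationary level has a phase-type distribution [3], and a single matrix exponential describes it completely. It is natural to ask how much of this survives when two buffers compete for one server.

Aggarwal *et al.* [1] let a processor switch between two streams when the workload of the first crosses a threshold, and Mahabhashyam *et al.* [11] let the streams share the processor below that threshold. Latouche, Nguyen and Palmowski [9] extend the model to $N$ sources per stream, with rates $R_1$ and $R_2$. The capacity $c$ is split as $c_1+c_2$ while Buffer 1 is below $x^*$, and goes entirely to Buffer 1 above $x^*$. They express the distribution of Buffer 1 by one matrix-exponential formula below the threshold and another above it. For the stationary level $Y$ of Buffer 2, they give bounds on $P(Y>y)$ of the form $K_*e^{-\eta y}$ and $K^*e^{-\eta y}$.

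Bean and O'Reilly [5] have since expressed the stationary distribution of a general fluid-fluid model through the exponential of an operator. Bean *et al.* [4] replace the operators by matrices with a discontinuous Galerkin method, take the present model as their example, and examine the error empirically. Bean, O'Reilly and Palmowski [6] obtain matrix formulas for first passage quantities in a class of models without a threshold. We know of no earlier description of the smoothness of the distribution of $Y$, and of no lower bound on the error of such computations.

We provide both. Let $\mathcal E_{K,n}$ be the set of real functions on $[0,\infty)$ which, on each interval of some partition into at most $K$ intervals, have the form $a\,e^{Ay}b$ with a matrix $A$ of order at most $n$. The vectors, matrices and partition are arbitrary. The tail of Buffer 1 belongs to $\mathcal E_{2,n}$ for a finite $n$, and the bounds of [9] belong to $\mathcal E_{1,1}$. A scheme that replaces the operator exponential by a matrix exponential of order $n$ returns an element of $\mathcal E_{1,n}$.

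Under assumptions (1) and (2) below, we prove that for every fixed $K$
$$
\inf_{E\in\mathcal E_{K,n}}\ \sup_{y\ge0}\,|P(Y>y)-E(y)|\ \asymp\ n^{-\kappa_K-1/2},
$$
where $\kappa_K$ is a finite integer, and that two-sided bounds attain this rate. Moreover,
$$
\kappa_1=1\quad\text{if }\ \Big\lfloor \frac{c_1}{R_1}\Big\rfloor R_1+\Big\lceil \frac{c_2}{R_2}\Big\rceil R_2<c,\qquad \kappa_1=2\quad\text{otherwise}.
$$
The first case requires $N\ge2$, so having several sources can make the problem harder in a precise sense. For $N=1$, we have $\kappa_K=\lfloor(2K+4)/3\rfloor$.

The obstruction comes from the threshold. In a fixed phase, Buffer 1 crosses $(0,x^*)$ in a deterministic time. Singularities created at the corners $(0,0)$ and $(x^*,0)$ of the state space therefore travel back and forth across the band, and leave a trace in the distribution of $Y$ when they are reflected. The main work is to show that there are no other singularities, and that infinitely many of these escape cancellation.

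Following singularities along rays is a classical method for hyperbolic systems [10]. It is also known that a jump in a derivative obstructs low-rank approximation of Hankel operators [8, 12], and our lower bound uses an elementary discrete form of that idea. The upper bound rests on a theorem of DeVore and Temlyakov [7]. The extra $1/2$ in the exponent is the gain found by Maiorov for sparse trigonometric approximation of $|\sin x|$ (see [13]).

Section 2 defines the model and Section 3 derives transform equations in the bands and at the boundaries. We locate the breakpoints in Section 4 and obtain the optimal rate in Section 5. Section 6 treats the case $N=1$.

## 2 Reference model

The state is $(X,Y,\varphi_1,\varphi_2)$, where $X$ and $Y$ are the levels of Buffers 1 and 2. The phases $\varphi_1,\varphi_2$ are independent birth-and-death chains on $\mathcal S=\{0,\dots,N\}$, whose generators have entries $[T_k]_{i,i+1}=(N-i)\beta_k$ and $[T_k]_{i,i-1}=i\alpha_k$. Put
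$$
v_i=iR_1-c_1,\qquad w_j=jR_2-c_2,\qquad c=c_1+c_2 .
$$
The capacity that Buffer 1 borrows from Buffer 2, in phase $i$ and at level $x$, is
$$
b_i(x)=\begin{cases}\min(v_i,0),&x=0,\\ 0,&0<x<x^*,\\ \min(v_i^+,c_2),&x=x^*,\\ c_2,&x>x^*,\end{cases}
$$
where $a^\pm=\max(\pm a,0)$. In phase $(i,j)$, we have $\dot X=v_i-b_i(X)$ and $\dot Y=w_j+b_i(X)$, the latter being replaced by its positive part when $Y=0$. Up to a null set of times, these are the rates of [9].

Throughout, all parameters are positive and, as in [9],
$$
NR_1>c,\qquad NR_2>c,\qquad \frac{NR_1\beta_1}{\alpha_1+\beta_1}+\frac{NR_2\beta_2}{\alpha_2+\beta_2}<c. \tag{1}
$$
We also assume that
$$
2c_1/R_1\notin\mathbb N,\qquad c_2/R_2\notin\mathbb N,\qquad iR_1+jR_2\ne c\quad(i,j\in\mathcal S). \tag{2}
$$
This slightly strengthens the conditions used in [9] to exclude zero rates, and removes finitely many hyperplanes from the parameter space. It ensures that $v_i$, $v_i-c_2$, $w_j$ and $v_i+w_j$ are nonzero, and that the *crossing times* $t_i=x^*/|v_i|$ are distinct.

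We partition $\mathcal S$ into
$$
\mathcal S_-=\{i:v_i<0\},\qquad \mathcal S_s=\{i:0<v_i<c_2\},\qquad \mathcal S_u=\{i:v_i>c_2\},
$$
and write $\mathcal S_+=\mathcal S_s\cup\mathcal S_u$. Buffer 1 spends time at $0$ only in the phases of $\mathcal S_-$, and at $x^*$ only in the *sticky* phases $\mathcal S_s$. Subscripts $\pm$ on vectors and matrices denote blocks. We set
$$
i_-=\lfloor c_1/R_1\rfloor,\qquad i_+=i_-+1,\qquad j_+=\lceil c_2/R_2\rceil .
$$

The total output rate is $c$ whenever $X+Y>x^*$. Starting from an empty system, $X+Y-x^*$ is thus at most the level of a single buffer with capacity $c$ fed by all $2N$ sources. That buffer is stable by (1), and has an exponential tail [3]. It follows that the process regenerates at $(0,0,0,0)$ with finite mean cycle. From now on it is stationary, and for some $\delta>0$
$$
\bar F(y):=1-F(y):=P(Y>y)\le Ce^{-\delta y}. \tag{3}
$$
Here and below, $C$ is a constant whose value may change.

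The capacity left unused by Buffer 2 is recorded by the matrix of measures
$$
L_{ij}(dx)=(w_j+b_i(x))^-\,P(X\in dx,\ Y=0,\ \varphi_1=i,\ \varphi_2=j).
$$
It is carried by $[0,x^*]$, and its columns $j\ge j_+$ vanish on $(0,x^*]$. Its mass at $0$ is confined to the set of phases
$$
\mathcal Z=\{(i,j):v_i<0,\ v_i+w_j<0\}.
$$
There it equals $|v_i+w_j|P_{ij}$, where $P_{ij}$ is the probability of the state $(0,0,i,j)$. We have $P_{ij}>0$ on $\mathcal Z$, because this state is reached from $(0,0,0,0)$ by switching sources on one at a time.

## 3 Bands and boundaries

Let $\gamma$ be a large constant. Denote by $\mathcal M$ the Banach algebra of Laplace transforms, for real $s\ge\gamma$, of signed measures $\mu$ on $[0,\infty)$ with $\int e^{-\gamma y}|\mu|(dy)<\infty$. It contains the algebra $\mathcal A$ of real series $\sum_{k\ge0}a_ks^{-k}$ with $\sum|a_k|\gamma^{-k}<\infty$. We shall introduce finitely many functions analytic at $s=\infty$, and we fix $\gamma$ so large that they all lie in $\mathcal A$.

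The *order* of a series in $1/s$ is the index of its first nonzero coefficient. A matrix over $\mathcal A$, indexed by phases, is *graded* if its $(i,k)$ entry is $O(s^{-|i-k|})$. Sums and products of graded matrices are graded. By the Neumann series, so is the inverse of a graded matrix that is diagonal and invertible at infinity.

**Modes.** Let $\Pi_{ij}(dx)=E[e^{-sY};X\in dx,\varphi_1=i,\varphi_2=j]$, and let $V,W,B(x)$ be the diagonal matrices of the $v_i,w_j,b_i(x)$. Applying the generator to $f(x)e^{-sy}\mathbf 1\{\varphi_1=i,\varphi_2=j\}$, with $f$ smooth and compactly supported, and using stationarity, we obtain
$$
\frac{d}{dx}\big[(V-B)\Pi\big]=(T_1^{\mathsf T}-sB)\Pi-\Pi(sW-T_2)-sL \tag{4}
$$
as distributions on $\mathbb R$. Hence $(V-B)\Pi$ has a density of bounded variation, which vanishes at $\pm\infty$. Its one-sided limits are masses of half-lines under the right-hand side, so they lie in $s\mathcal M$.

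After division by $s$, each eigenvalue problem below is an analytic perturbation of a diagonal matrix with distinct entries. Its eigenvalues and eigenvectors are therefore analytic at infinity. As the matrices are tridiagonal, the leading terms of an eigenvector follow by solving a three-term recurrence from the two ends of $\mathcal S$ inwards.

First, let $(sW-T_2)g_j=q_jg_j$ with $[g_j]_j=1$. Then $q_j=sw_j-[T_2]_{jj}+O(1/s)$, and
$$
[g_j]_k=O(s^{-|j-k|}),\qquad [g_j]_{j-1}=-\frac{[T_2]_{j-1,j}}{R_2s}+O(s^{-2}). \tag{5}
$$
We call $j$ a *mode*, which is *rising* if $w_j>0$ and *falling* otherwise. Since the borrowed capacity does not depend on $j$, the modes decouple in both bands and at both boundaries.

Fix a mode, write $q=q_j$ and $w=w_j$, and define
$$
M=qI+sV-T_1,\qquad \pi=(\Pi g_j)^{\mathsf T},\qquad \lambda=s\,(Lg_j)^{\mathsf T}M^{-1}.
$$
If $J$ is the density of the row vector $\pi(V-B)$, then (4) becomes
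$$
dJ=\pi\,(T_1-qI-sB)-\lambda M. \tag{6}
$$
Let $\tau_{ik}>0$ be the product of the rates of $T_1$ along the monotone path from $i$ to $k$, with $\tau_{ii}=1$. The matrix $sM^{-1}$ is graded and, for $i\le k$,
$$
[sM^{-1}]_{ik}=\frac{\tau_{ik}\,(1+O(1/s))}{s^{k-i}\prod_{r=i}^k(w+v_r)} . \tag{7}
$$

**The lower band.** Let $u_i(qI-T_1)=\zeta_iu_iV$ with $[u_i]_i=1$. Then $v_i\zeta_i=q-[T_1]_{ii}+O(1/s)$. With $\theta_i=v_i/w$ and $d=|i-k|$,
$$
[u_i]_k=\frac{\tau_{ik}\,(\pm\theta_i)^d}{d!\,(R_1s)^d}+O(s^{-d-1}), \tag{8}
$$
where the sign is $+$ for $k\le i$ and $-$ for $k>i$. Indeed, the coefficient of $[u_i]_k$ in the recurrence is $s(i-k)R_1/\theta_i+O(1)$.

Let $U$ have rows $u_i$, and put $\xi=JM^{-1}U^{-1}$ and $\psi=\lambda U^{-1}$ on $(0,x^*)$. Since $u_iM=(\zeta_i+s)u_iV$, equation (6) reads $d\xi_i=-\zeta_i\xi_i\,dx-\psi_i(dx)$. The limits $\xi^\circ=\xi(0+)$ and $\xi^*=\xi(x^*-)$ have entries in $\mathcal M$, and
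$$
\xi_i^\circ-e^{\zeta_ix^*}\xi_i^*=\int_{(0,x^*)}e^{\zeta_ix}\,\psi_i(dx). \tag{9}
$$

**The upper band.** Above $x^*$, we have $J'=J(V-c_2I)^{-1}(T_1-\hat qI)$, where $\hat q=q+sc_2$. Thus $J(x^*+)$ lies in the stable subspace of this equation. We construct vectors $\hat u_i$, $i\in\mathcal S_u$, whose span contains $J(x^*+)M^{-1}$.

If $j\ge1$, then $w+c_2>0$. Let $\hat u_i(\hat qI-T_1)=\hat\zeta_i\hat u_i(V-c_2I)$ with $[\hat u_i]_i=1$. The eigenvalue $\hat\zeta_i\sim s(w+c_2)/(v_i-c_2)$ is positive exactly for $i\in\mathcal S_u$. Since $\hat u_iM=(\hat\zeta_i+s)\hat u_i(V-c_2I)$, the vectors with $i\in\mathcal S_u$ have the required property.

If $j=0$, then $\hat q$ is analytic at infinity, with value $N\beta_2>0$. By Gershgorin's theorem, the stable subspace has dimension $|\mathcal S_u|$ and no eigenvalue is purely imaginary. Along a decaying solution, $\sum_i\operatorname{sgn}(v_i-c_2)|J_i|$ tends to zero and has derivative at most $-\hat q\sum_i|J_i|/|v_i-c_2|$ almost everywhere. If the coordinates in $\mathcal S_u$ vanish initially, this sum starts at a nonpositive value, which forces $J=0$.

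For $j=0$, the stable subspace is therefore the row space of a matrix $\Psi$ having the identity in the columns $\mathcal S_u$. This matrix is analytic at infinity because the spectral projection is. We take for $\hat u_i$ the rows of $s\Psi M^{-1}$.

In both cases, let $\hat u_i$ be the $i$th unit vector for $i\in\mathcal S_s$, and let $\hat U$ have rows $\hat u_i$, $i\in\mathcal S_+$. At infinity, $\hat U_{++}$ is triangular and invertible, and we put $\Gamma=\hat U_{++}^{-1}\hat U_{+-}$. For $j\ge1$, every row of $\hat U$ satisfies (8) with $\theta_i$ replaced by
$$
\hat\theta_i=(v_i-c_2)^+/(w+c_2).
$$

**The boundaries.** Denote by $p^\circ,\lambda^\circ$ the masses of $\pi,\lambda$ at $0$, and by $p^*,\lambda^*$ their masses at $x^*$. The vector $p^\circ$ vanishes off $\mathcal S_-$, and $p^*$ vanishes off $\mathcal S_s$. The jumps of $J$ in (6) give
$$
\xi^\circ U+\lambda^\circ=-p^\circ,\qquad \xi^*U-\lambda^*=p^*+J(x^*+)M^{-1}=\nu\hat U \tag{10}
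$$
for some row vector $\nu$, with $\nu_i=p_i^*$ on $\mathcal S_s$.

In each phase, Buffer 1 departs from one end of the lower band and arrives at the other. Accordingly, let $\xi^{\rm dep}=(\xi_-^*,\xi_+^\circ)$ and $\xi^{\rm arr}=(\xi_-^\circ,\xi_+^*)$. Since $p_+^\circ=0$ and $(\nu\hat U)_-=(\nu\hat U)_+\Gamma$, equations (10) yield
$$
\xi^{\rm dep}=\xi^{\rm arr}H+f. \tag{11}
$$
The diagonal blocks of $H$ are zero and, with $\Theta=U_{--}-U_{-+}\Gamma=I+O(1/s)$,
$$
\begin{aligned}
H_{-+}&=-U_{-+}U_{++}^{-1},& f_+&=-\lambda_+^\circ U_{++}^{-1},\\
H_{+-}&=(U_{++}\Gamma-U_{+-})\Theta^{-1},\qquad& f_-&=(\lambda_-^*-\lambda_+^*\Gamma)\Theta^{-1}.
\end{aligned}
$$
All these entries lie in $\mathcal A$, and $H_{-+}=O(1/s)$ in every mode.

**Lemma 1.** *In a rising mode, $H$ is graded. The entries $H_{i,i_+}$ for $i\in\mathcal S_-$, and $H_{i,i_-}$ for $i\in\mathcal S_+$, have orders exactly $i_+-i$ and $i-i_-$ respectively, and negative leading coefficients.*

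*Proof.* The matrices $U$ and $\hat U$ are graded, hence so are $\Gamma$, $\Theta$ and $H$. For $i\in\mathcal S_-$, the leading term of $H_{i,i_+}$ is that of $-[u_i]_{i_+}$, and (8) applies with $\theta_i<0$.

Now let $i=i_-+d$ with $d\ge1$. Then $H_{i,i_-}=-u_iz+O(s^{-d-1})$, where $z_k=0$ for $k<i_-$, $z_{i_-}=1$, and $z_k=-\Gamma_{k,i_-}$ for $k>i_-$. Write
$$
z_{i_-+r}=\bar z_r\,\tau_{i_-+r,i_-}(R_1s)^{-r}+O(s^{-r-1}),\qquad A_d(\theta)=\sum_{r=0}^d\bar z_r\frac{\theta^{d-r}}{(d-r)!}.
$$
By (8), the coefficient of $s^{-d}$ in $u_iz$ is a positive multiple of $A_d(\theta_i)$. In the same way, $\hat u_iz=0$ gives $A_d(\hat\theta_i)=0$. As $A_0=1$ and $A_d'=A_{d-1}$, these are the Abel–Goncharov polynomials
$$
A_d(\theta)=\int_{\hat\theta_{i_-+d}}^{\theta}A_{d-1}(u)\,du .
$$
The $\hat\theta_i$ are nondecreasing in $i$, so induction shows that $A_d>0$ on $(\hat\theta_{i_-+d},\infty)$. Finally, $\theta_i>\hat\theta_i$. ∎

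**The marginal transform.** Write $\mathbf 1=\sum_j\omega_jg_j$, so that $\omega_j=1+O(1/s)$. With $\mu_j=\pi([0,\infty))\mathbf 1$ in mode $j$, we have
$$
E[e^{-sY}]=\sum_j\omega_j\mu_j. \tag{12}
$$
Multiplying (6) by $\mathbf 1$ and integrating over $\mathbb R$ and over $(x^*,\infty)$, we find
$$
q\mu_j=-\lambda([0,x^*])M\mathbf 1-s(p^\circ+p^*)V\mathbf 1-\frac{sc_2}{\hat q}J(x^*+)\mathbf 1 .
$$
By (10) and (11), this takes the form
$$
\mu_j=\xi^{\rm arr}h+\tilde h, \tag{13}
$$
where the scalar $\tilde h$ and the entries of $h$ lie in $s\mathcal A$, and in $\mathcal A$ if $j\ge1$. In a rising mode, $U$ and $\hat U_{++}$ tend to the identity and $H$ tends to zero. Therefore
$$
h_i(\infty)=-\frac{|v_i|}{w}\quad(i\in\mathcal S_-\cup\mathcal S_s),\qquad h_i(\infty)=-\frac{c_2(w+v_i)}{w(w+c_2)}\quad(i\in\mathcal S_u). \tag{14}
$$
All these values are negative.

## 4 Breakpoints for Buffer 2

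The measure $L$ is unknown, and we do not compute it. We need its smoothness, which is forced by the falling modes.

Say that a measure is *$m$-regular* on an open interval if its $m$th distributional derivative there is a measure whose total variation integrates $e^{-\gamma y}$. Let
$$
\mathcal R_m=\mathbb R[s,1/s]+s^{-m}\mathcal M .
$$
A distribution carried by $\{0\}$ has a polynomial transform. Hence an element of $\mathcal M$ belongs to $\mathcal R_m$ exactly when its measure is $m$-regular on $(0,\infty)$. We have $\mathcal A\mathcal R_m=\mathcal R_m$ and $s^{-1}\mathcal R_m=\mathcal R_{m+1}$.

**Lemma 2.** *On $(0,x^*)$, the measure $L$ has a density $L'\in C^\infty[0,x^*]$. In every falling mode, $\mu_j\in\mathcal R_m$ for all $m$.*

*Proof.* We show by induction that $L$ is $m$-regular on $(0,x^*)$, and that $\xi^\circ,\xi^*$ have entries in $\mathcal R_m$ in all falling modes. This holds for $m=0$. Assume it for $m$ and fix a falling mode $j$.

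Let $i\in\mathcal S_+$. Since $H_{-+}=O(1/s)$, equation (11) gives $\xi_i^\circ\in\mathcal R_{m+1}$. With $\rho=|w/v_i|$, we have $\zeta_i+\rho s\in\mathcal A$, and we may expand
$$
e^{\zeta_ix}\psi_i(dx)=e^{-s\rho x}\sum_{r\ge0}s^{-r}\psi_{i,r}(dx).
$$
Each $\psi_{i,r}$ is a combination of entries of $L$ with coefficients in $C^\infty[0,x^*]$, and so is $m$-regular. Furthermore, $\psi_{i,0}(dx)=e^{ax}L_{ij}(dx)/(w+v_i)$ for a constant $a$.

Integrate this expansion over $(0,x^*)$. The terms with $r>m$ sum to an element of $s^{-m-1}\mathcal M$. A term with $1\le r\le m$ is the transform of the $r$-fold integral of the image of $\psi_{i,r}$ under $y=\rho x$. It is $(m+1)$-regular on each of the intervals $(0,\rho x^*)$ and $(\rho x^*,\infty)$. By (9), the same is then true of the measure with transform
$$
\int_{(0,x^*)}e^{-s\rho x}\psi_{i,0}(dx)\ +\ e^{-s\rho x^*}e^{(\zeta_i+\rho s)x^*}\xi_i^* .
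$$
The first summand is carried by $(0,\rho x^*)$ and the second by $[\rho x^*,\infty)$. Restricting to the first interval shows that $L_{ij}$ is $(m+1)$-regular. Restricting to the second shows that $\xi_i^*\in\mathcal R_{m+1}$, as $e^{(\zeta_i+\rho s)x^*}$ is invertible in $\mathcal A$.

Equation (11) now gives $\xi_i^*\in\mathcal R_{m+1}$ for $i\in\mathcal S_-$ too. For such $i$, multiply (9) by $e^{-\zeta_ix^*}$ and repeat the argument with $x^*-x$ in place of $x$. This shows that $L_{ij}$ is $(m+1)$-regular and that $\xi_i^\circ\in\mathcal R_{m+1}$. The columns of $L$ with $w_j>0$ vanish in the band, so the induction is complete. The last assertion follows from (13). ∎

**Rays.** Consider now a rising mode. By Lemma 2, $\psi_i$ has a smooth density with values in $\mathcal A$, which we also denote by $\psi_i$. Define the formal series in $1/s$
$$
Q_i(x)=\sum_{r\ge0}(-1)^r\psi_i^{(r)}(x)\,\zeta_i^{-r-1},
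$$
and form $Q^{\rm dep}$ and $Q^{\rm arr}$ from its values at $0$ and $x^*$, as for $\xi$. Write $e^{-v_i\zeta_it_i}=D_ie^{-swt_i}$, where $D_i\in\mathcal A$ and $D_i(\infty)>0$, and let $\Lambda=\operatorname{diag}(D_ie^{-swt_i})$.

Fix $m\ge1$. We write $\equiv$ for equality modulo the ideal $s^{-m}\mathcal M$, formal series being truncated before the term in $s^{-m}$. Integrate by parts $m$ times in (9), after multiplying by $e^{-\zeta_ix^*}$ if $i\in\mathcal S_+$. The remaining integral lies in $\zeta_i^{-m}\mathcal M$, so
$$
\xi^{\rm arr}+Q^{\rm arr}\equiv(\xi^{\rm dep}+Q^{\rm dep})\Lambda .
$$
We substitute (11) and iterate, using $H=O(1/s)$, to obtain
$$
\xi^{\rm arr}+Q^{\rm arr}\equiv G\sum_{r=0}^{m-1}(\Lambda H)^r\Lambda,\qquad\text{where } G=f+Q^{\rm dep}-Q^{\rm arr}H. \tag{15}
$$

We need the orders of the terms in $G$. By (5), $Lg_j=O(s^{-(j-j_++1)})$ on $(0,x^*]$. Its mass at $x^*$ vanishes off $\mathcal S_s$, and $\Gamma=O(1/s)$. Consequently,
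$$
Q=O(s^{-2-(j-j_+)}),\qquad f_-=O(s^{-2-(j-j_+)}). \tag{16}
$$
For $i'\in\mathcal S_+$, we have
$$
\lambda_{i'}^\circ=\sum_{(i,k)\in\mathcal Z}|v_i+w_k|\,P_{ik}\,[g_j]_k\,[sM^{-1}]_{ii'}, \tag{17}
$$
and the term $(i,k)$ has order at least $i'-i+|j-k|$. In particular, $G=O(1/s)$.

A *ray* is a sequence $\sigma=(j;i_1,\dots,i_\ell)$, with $\ell\ge1$, in which $j$ is a rising mode and the phases alternate between $\mathcal S_-$ and $\mathcal S_+$. Its *height* and its *amplitude* are
$$
y_\sigma=w_j(t_{i_1}+\dots+t_{i_\ell}),\qquad
a_\sigma=\omega_jG_{i_1}D_{i_1}H_{i_1i_2}D_{i_2}\cdots H_{i_{\ell-1}i_\ell}D_{i_\ell}h_{i_\ell},
$$
all factors being taken in mode $j$. The order of the ray is that of the series $a_\sigma=\sum_ka_{\sigma,k}s^{-k}$. By (14), it is the sum of the orders of $G_{i_1}$ and of the factors $H$, so it is at least $\ell$.

Equations (12), (13) and (15), with Lemma 2, show that $E[e^{-sY}]$ differs from the finite sum $\sum_\sigma\sum_{k<m}a_{\sigma,k}s^{-k}e^{-sy_\sigma}$ by an element of $\mathcal R_m$. Inverting, we have for $y>0$
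$$
F(y)=\sum_\sigma\sum_{1\le k<m}a_{\sigma,k}\frac{[(y-y_\sigma)^+]^k}{k!}+F_m(y), \tag{18}
$$
where $F_m^{(m-1)}$ is locally Lipschitz and $|F_m^{(m)}(y)|\le C_me^{\gamma y}$ almost everywhere. The constant $\gamma$ does not depend on $m$.

Only finitely many heights lie in a bounded interval, and $F$ is smooth up to the endpoints between consecutive heights. Call $y>0$ a *breakpoint of order $k$* if $F^{(k)}$ is the first derivative to jump at $y$. By (18), the jump of $F^{(k)}$ at $y$ is $\sum_{y_\sigma=y}a_{\sigma,k}$. Different rays may have the same height, so we must rule out cancellation.

**The smallest order.** Put $\bar y=w_{j_+}t_{i_+}$. Suppose first that $(i_-,j_+)\in\mathcal Z$. By (16) and (17), only the coordinate $i_+$ of $G$ can have order 1. In mode $j_+$ it does, by (7). The rays $(j;i_+)$ have distinct heights, so $\bar y$ is a breakpoint of order 1.

Suppose next that $(i_-,j_+)\notin\mathcal Z$. Then $(i_-,j)\notin\mathcal Z$ for every rising $j$, and (17) has order at least $i'-i_-+1$. Thus all rays have order at least 2. A ray of order 2 has $\ell=1$, and has $j=j_+$ or $i_1=i_+$. Among such rays, only $(j_+;i_+)$ has height $\bar y$. It remains to compute the coefficient of $s^{-2}$ in $G_{i_+}$, in mode $j_+$.

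Put $k=j_+-1$, $v_\pm=v_{i_\pm}$, $\tau=[T_1]_{i_-,i_+}$ and $\tau'=[T_2]_{k,j_+}$, and note that $w+v_->0$. At most two terms of (17) contribute to $\lim s^2f_{i_+}$. By (5) and (7), the term $(i_-,k)$ contributes
$$
\frac{\tau\tau'P_{i_-k}\,(|v_-|+|w_k|)}{R_2(w+v_-)(w+v_+)} .
$$
The term $(i_--1,j_+)$, if it belongs to $\mathcal Z$, contributes a positive amount, since exactly one factor of the denominator in (7) is then negative. Next, $Q^{\rm arr}H=O(s^{-3})$, and
$$
\lim_{s\to\infty} s^2Q_{i_+}(0)=-\frac{\tau'v_+L'_{i_+k}(0)}{R_2w(w+v_+)} .
$$
In the lower band, $L_{i_+k}\le|w_k|\Pi_{i_+k}$ for every $s$. By (4), the density of $v_+\Pi_{i_+k}$ at $0+$ is $\tau\Pi_{i_-k}(\{0\})$, which tends to $\tau P_{i_-k}$ as $s\to\infty$. Hence $v_+L'_{i_+k}(0)\le|w_k|\tau P_{i_-k}$, and
$$
\lim_{s\to\infty}s^2G_{i_+}\ \ge\ \frac{\tau\tau'P_{i_-k}}{R_2(w+v_+)}\left[\frac{|v_-|+|w_k|}{w-|v_-|}-\frac{|w_k|}{w}\right]>0. \tag{19}
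$$
So $\bar y$ is a breakpoint of order 2.

**Infinitely many breakpoints.** Let $j$ be the largest rising mode in which the formal vector $G$ is nonzero. We have just seen that there is one. Put $\bar t=(t_{i_-}+t_{i_+})/2$. To each ray of mode $j$ with $\ell\ge2$ and $a_\sigma\neq0$, assign the *weight*
$$
\operatorname{order}(\sigma)-\frac{y_\sigma}{w_j\bar t}.
$$
Call the ray *slow* if $i_2,\dots,i_\ell\in\{i_-,i_+\}$.

The phases $i_-$ and $i_+$ have the longest crossing times in $\mathcal S_-$ and $\mathcal S_+$. If a ray is not slow, replacing $i_2,\dots,i_\ell$ by these phases increases its height. By Lemma 1, it does not increase its order. The weight therefore strictly decreases.

Appending $i_\pm$ to a slow ray changes its weight by $1-t_{i_\pm}/\bar t$. These two numbers are opposite, and they are nonzero by (2). It follows that the weight has a minimum, attained at arbitrarily large heights. All minimizers are slow, and they all end in whichever of $i_-,i_+$ has the longer crossing time.

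Let $y_\ell$ be the height of the ray with $\ell$ crossings that ends in this phase and uses only $i_-$ and $i_+$. A minimizer with $\ell$ crossings has height $y_{\ell-1}+w_jt_{i_1}\in(y_{\ell-1},y_\ell]$, and this height determines both $\ell$ and $i_1$. Rays with $\ell=1$ have bounded heights. Hence a sufficiently high minimizer is the only ray of mode $j$ of least order at its height.

In modes above $j$, all amplitudes vanish. A ray of height $y$ in a mode $j'<j$ has order at least $\ell\ge y/(w_{j'}\bar t)-1$. For large $y$, this exceeds the order $y/(w_j\bar t)+O(1)$ of a minimizer. Every sufficiently high minimizer thus gives a breakpoint, and we have proved the following.

**Theorem 1.** *Assume (1) and (2). The distribution function $F$ of Buffer 2 is continuous on $[0,\infty)$ and piecewise $C^\infty$. It has infinitely many breakpoints, all of which are heights of rays, and finitely many of each order. If $\kappa_1\le\kappa_2\le\cdots$ are their orders, listed with multiplicity, then*
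$$
\kappa_1=1\quad\text{if } i_-R_1+j_+R_2<c,\qquad \kappa_1=2\quad\text{otherwise}.
$$

The first case occurs, for instance, with $N=2$, $R_1=R_2=1$, $c_1=0.7$, $c_2=0.6$, and $\beta_1,\beta_2$ small enough for stability.

## 5 Bounds for Buffer 2

Fix $K\ge1$. Constants in this section may depend on $K$ and on the model, but not on $n$.

**Lower bound.** Choose $K$ breakpoints with orders $\kappa_1,\dots,\kappa_K$. Surround them by disjoint intervals of a common radius $\delta_0$, contained in $(0,\infty)$ and free of other breakpoints. A function $E\in\mathcal E_{K,n}$ has at most $K-1$ cut points, so it equals a single expression $a\,e^{Ay}b$ on one of these intervals. Let $y_0$ be the centre of that interval and $k\le\kappa_K$ its order. On the interval,
$$
\bar F(y)=\Delta\,\frac{[(y-y_0)^+]^k}{k!}+\phi(y),
$$
where $\Delta\ne0$ and $\phi^{(k)}$ is Lipschitz.

Put $\epsilon=\delta_0/(2n(k+1))$. For a function $u$, let $\mathsf D(u)$ be the $2n\times2n$ matrix whose $(p,r)$ entry is the forward difference of $u$, of order $k+1$ and step $\epsilon$, at the point
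$$
y_0-k\epsilon+(p-r)(k+1)\epsilon .
$$
All the nodes lie in the interval. The entries of $\mathsf D(E)$ have the form $a'e^{p(k+1)\epsilon A}e^{-r(k+1)\epsilon A}b'$, so this matrix has rank at most $n$.

For $p\ne r$, the nodes lie on one side of $y_0$. For $p=r$, only the node $y_0+\epsilon$ exceeds $y_0$. Therefore $\mathsf D(\bar F)$ equals $\Delta\epsilon^kI/k!$ plus a matrix with entries $O(\epsilon^{k+1})$. The identity of order $2n$ is at Frobenius distance at least $\sqrt n$ from every matrix of rank at most $n$, so
$$
\frac{|\Delta|\epsilon^k}{k!}\sqrt n\ \le\ 2n\Big(2^{k+1}\sup_y|\bar F(y)-E(y)|+C\epsilon^{k+1}\Big).
$$
For large $n$, this gives $\sup|\bar F-E|\ge C_*n^{-\kappa_K-1/2}$ with $C_*>0$. The classes $\mathcal E_{K,n}$ increase with $n$, so the inequality holds for all $n$ after reducing $C_*$.

**Upper bound.** From now on, $k=\kappa_K$. We use the following theorem of DeVore and Temlyakov [7], in the form given in [13, (2.6)]. Suppose that a real trigonometric polynomial has degree at most $d$, and that the absolute values of its coefficients sum to $S$. Then, for $1\le m\le d$, it is within uniform distance
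$$
CS\,m^{-1/2}\big(\log(1+d/m)\big)^{1/2} \tag{20}
$$
of a trigonometric polynomial with $m$ terms, where $C$ is an absolute constant.

Consider a periodic function whose $m$th Fourier coefficient is at most $(1+|m|)^{-k-1}$ in modulus. Keep the frequencies up to $n$. For $r\ge0$, apply (20) to the block of frequencies $(2^rn,2^{r+1}n]$ with $\lfloor2^{-r}n\rfloor$ terms, and discard the block if this number is zero. The error in that block is at most
$$
C(2^rn)^{-k}(2^r/n)^{1/2}(r+1)^{1/2},
$$
which is summable in $r$ because $k\ge1$. Thus $Cn$ terms give an error of at most $C(n+1)^{-k-1/2}$. This remains true for $n=0$, with the zero polynomial.

To pass to the half-line without losing a logarithm, we write a function as a sum of damped periodic functions. Let $\mathcal B$ be the Banach space of functions $u$ on $\mathbb R$ that vanish on $(-\infty,1]$, whose distributional derivatives up to order $k+1$ are measures, and for which
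$$
\|u\|=\sum_{r=0}^{k+1}\int y^{2k+1}\,|u^{(r)}|(dy)<\infty .
$$
Take a smooth partition of unity $\chi_p(y)=\chi(2^{-p}y)$, $p\ge0$, on $[1,\infty)$, with $\chi_p$ supported in $[2^{p-1},2^{p+1}]$. For $0<\rho<1$, define
$$
(S_pu)(y)=\sum_{r\ge0}\rho^r\,(\chi_pu)(y-r2^{p+1}).
$$
We have $\sum_p\|\chi_pu\|\le C\|u\|$, and the $r$th translation multiplies the norm of $\chi_pu$ by at most $(1+4r)^{2k+1}$. If $\rho$ is small, the operator $\sum_pS_p$ is within $1/2$ of the identity on $\mathcal B$. Every $u\in\mathcal B$ can then be written as $u=\sum_pS_p\tilde u$, with $\|\tilde u\|\le2\|u\|$.

On $[0,\infty)$, we have $S_p\tilde u=\rho^{y/2^{p+1}}\phi_p$, where $\phi_p$ is the $2^{p+1}$-periodic extension of $\rho^{-y/2^{p+1}}\chi_p\tilde u$. Integrating by parts $k+1$ times bounds the $m$th Fourier coefficient of $\phi_p$ by
$$
C\|u\|\,2^{-p(k+1)}(1+|m|)^{-k-1}.
$$
Approximate $\phi_p$ as above, with $\lfloor2^{-p}n\rfloor$ in place of $n$. This uses at most $Cn$ damped sines and cosines in all, and the uniform error on $[0,\infty)$ is at most
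$$
C\|u\|\sum_{p\ge0}2^{-p(k+1)}(2^{-p}n)^{-k-1/2}\le C\|u\|\,n^{-k-1/2}. \tag{21}
$$

It remains to check the decay of the derivatives of $\bar F$. Choose $m$ with $\delta(m-k-1)>\gamma(k+1)$. For large $y$, equations (3) and (18) give $|\bar F|\le Ce^{-\delta y}$ and $|\bar F^{(m)}|\le Ce^{\gamma y}$, and the derivatives of lower order have no jumps. On an interval of unit length, the Landau–Kolmogorov inequality states that
$$
\|u^{(r)}\|_\infty\le C\big(\|u\|_\infty+\|u\|_\infty^{1-r/m}\|u^{(m)}\|_\infty^{r/m}\big).
$$
Hence $\bar F^{(r)}(y)=O(e^{-2\delta'y})$ for $r\le k+1$ and some $\delta'>0$.

Cut $[0,\infty)$ at $K-1$ breakpoints with orders $\kappa_1,\dots,\kappa_{K-1}$. Inside each piece, all breakpoints have order at least $k$. Extend $e^{\delta'y}\bar F(y)$ beyond each finite endpoint of the piece by its Taylor polynomial of degree $k$ times a smooth cutoff. After a translation, the extension belongs to $\mathcal B$.

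We apply (21), undo the translation, multiply by $e^{-\delta'y}$, and add or subtract $Cn^{-k-1/2}e^{-\delta'y}$. This gives upper and lower bounds of matrix order at most $Cn$ on each piece. Replacing $n$ by a fixed fraction of $n$, and using (3) for small $n$, we obtain our main result.

**Theorem 2.** *Assume (1) and (2), fix $K\ge1$, and let $\kappa_K$ be as in Theorem 1. There are positive constants $C_*$, $C^*$ and $\delta'$ such that, for all $n\ge1$:*

*(a) every $E\in\mathcal E_{K,n}$ satisfies*
$$
\sup_{y\ge0}|P(Y>y)-E(y)|\ge C_*\,n^{-\kappa_K-1/2};
$$

*(b) there are $E_*,E^*\in\mathcal E_{K,n}$ such that, for all $y\ge0$,*
$$
E_*(y)\le P(Y>y)\le E^*(y),\qquad E^*(y)-E_*(y)\le C^*\,n^{-\kappa_K-1/2}e^{-\delta'y}.
$$

In particular, the smallest order of a single matrix-exponential expression with uniform error $\varepsilon$ is, up to constants, $\varepsilon^{-2/3}$ when $\kappa_1=1$ and $\varepsilon^{-2/5}$ when $\kappa_1=2$. Part (a) holds however the matrices are obtained, so no choice of mesh or basis in a discretization can avoid it. Part (b) is an existence statement, since its construction uses $F$ itself.

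## 6 Buffer 2, with one input

When $N=1$, the breakpoints can be listed completely. Assumption (1) gives $R_1,R_2>c$, and (2) reduces to $R_1\ne2c_1$. We have $\mathcal S_-=\{0\}$ and $\mathcal S_u=\{1\}$, and $\mathcal S_s$ is empty. The only rising mode is $j=1$, with
$$
w=R_2-c_2,\qquad t_0=\frac{x^*}{c_1},\qquad t_1=\frac{x^*}{R_1-c_1}.
$$

By (19), $G_1$ has order 2 and a positive leading coefficient. There is no mass at $x^*$, so $f_-=0$ and
$$
\lim_{s\to\infty}s^2G_0=\lim_{s\to\infty}s^2Q_0(x^*)=\frac{\beta_2c_1L'_{00}(x^*)}{R_2\,w\,(R_2-c)} .
$$
This is positive as well. Indeed, a regeneration cycle has positive probability of going as follows: source 2 stays off, while Buffer 1 rises above $x^*$ and then drains to zero with its own source off. Buffer 2 is empty throughout such a cycle, so $L'_{00}$ is bounded away from zero on $(0,x^*)$.

By Lemma 1 and (14), every ray with $\ell$ crossings now has order exactly $\ell+1$, and its leading coefficient has sign $(-1)^\ell$. Two rays have the same height only if they have the same even number of crossings, and their leading terms then add.

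**Theorem 3.** *Let $N=1$, and assume (1) and $R_1\ne2c_1$. The breakpoints of $F$ are exactly the following, for $p=0,1,2,\dots$:*

- *$w\,(t_0+p(t_0+t_1))$ and $w\,(t_1+p(t_0+t_1))$, each of order $2p+2$;*
- *$w\,(p+1)(t_0+t_1)$, of order $2p+3$.*

*Consequently, Theorem 2 holds with $\kappa_K=\lfloor(2K+4)/3\rfloor$.*

The density of Buffer 2 is thus continuous on $(0,\infty)$ and has exactly two corners. The optimal rate is $n^{-5/2}$ with one or two pieces, $n^{-7/2}$ with three, and $n^{-9/2}$ with four or five.

Table 1 gives the first breakpoints for the three scenarios examined in [9], in which $R_1=12.48$, $x^*=1.5$ and $c=2.6$. The entries hold for any second source satisfying (1).

**Table 1.** Breakpoints of order at most 4, in units of $R_2-c_2$.

| $c_1$ | order 2 | order 3 | order 4 |
|---|---|---|---|
| 1.6 | 0.138, 0.938 | 1.075 | 1.213, 2.013 |
| 1.19 | 0.133, 1.261 | 1.393 | 1.526, 2.654 |
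| 0.2 | 0.122, 7.500 | 7.622 | 7.744, 15.122 |

The locations and orders do not depend on the switching rates, but the sizes of the jumps do. Each crossing contributes the factor $D_i(\infty)=\exp\{([T_1]_{ii}-\alpha_2)t_i\}$, which is the probability that no source switches during it. Distant breakpoints are therefore faint, and when switching is fast the rates of Theorem 2 may become visible only for large $n$.
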